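\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RBM}{\operatorname{RBM}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{When Does a Mixture of Products Order Outcomes\\ Like a Product of Mixtures?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
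Mixtures of product distributions need exponentially many components to represent the distributions of a restricted Boltzmann machine (RBM). We ask how many they need if they only have to agree with the RBM on which outcomes are more likely than which. For $m$ hidden and $n\geq 4m+O(\log m)$ visible units, we show that the answer is exactly $2^m$, the same as for exact representation. With $n\geq 6m+O(\log m)$, even the comparisons between Hamming neighbors require $2^{m-2}$ components. On the other hand, an RBM with weights of norm at most $w$ and typical biases orders all $2^n$ outcomes exactly as some mixture of $O(n^2mw)$ products does, and in particular has the same modes. The dependence on $w$ is optimal up to logarithmic factors. For arbitrary weights, polynomially many components suffice if we disregard near ties and a small fraction of the outcomes.
\end{abstract}

\section{Introduction}

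A probability model can be used to say how likely an outcome is, or to say which of two outcomes is more likely. Classification, completion by the most likely state, and denoising by local search use only the second kind of information. It is therefore natural to ask whether the known differences in expressive power between models concern the order of the probabilities, or only their numerical values. We study this for the model $\Mcal_{n,k}$ of mixtures of $k$ product distributions on $\{0,1\}^n$, and the restricted Boltzmann machine $\RBM_{n,m}$, whose elements are renormalized entry-wise products of $m$ mixtures of two product distributions.

Mont\'ufar and Morton~\cite[Theorem~4.2]{MM} proved that, for $4\lceil m/3\rceil\leq n$, the inclusion $\RBM_{n,m}\subseteq\Mcal_{n,k}$ holds exactly when $k\geq 2^m$. They proposed to separate models by inequalities $p(x)>p(y)$, such as those defining modes. Their exponential bound, however, comes from \emph{strong} modes, outcomes more likely than all their neighbors together, and this is not a property of the ordering. In fact, a mixture with $O(m)$ components satisfies every inequality $p(x)>p(y)$ that their extremal distribution satisfies (Example~\ref{ex:easy}).

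We say that $q$ \emph{orders like} $p$ if $p(x)>p(y)$ implies $q(x)>q(y)$, and that it does so \emph{locally} if this holds whenever $x$ and $y$ have Hamming distance one. Ties of $p$ may be broken in any way.

\begin{problem}\label{prob:main}
What is the smallest $k=\kappa(n,m)$ such that, for every $p\in\RBM_{n,m}$, some $q\in\Mcal_{n,k}$ orders like $p$? What is the corresponding number $\kappa_\loc(n,m)$ for local orderings?
\end{problem}

Clearly $\kappa_\loc(n,m)\leq\kappa(n,m)\leq 2^m$. Our main result says that, in the worst case, the freedom to change all the values does not save a single component.

\begin{theorem}\label{thm:main}\mbox{}
\begin{enumerate}
\item If $m\geq1$ and $n\geq 4m+2\log_2(m+1)+11$, then $\kappa(n,m)=2^m$.
\item If $m\geq 3$ and $n\geq 6m+4\log_2 m+17$, then $2^{m-2}\leq\kappa_\loc(n,m)\leq 2^m$.
\end{enumerate}
Consequently, $\log_2\kappa(n,m)$ and $\log_2\kappa_\loc(n,m)$ are both of order $\Theta(\min\{m,n\})$.
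\end{theorem}

The first item rests on Theorem~\ref{thm:rank}, which exhibits an RBM such that every real tensor with its ordering has rank at least $2^m$. The bound holds on an open set of parameters, and negative mixture weights do not help. To our knowledge, Problem~\ref{prob:main} has not been considered before. The best lower bound that we can extract from earlier work is $2^{\Omega(\min\{m,n\}^{1/4})}$, by way of a sign-rank theorem of Chattopadhyay and Mande~\cite{CM}; see Section~\ref{sec:modes}.

The machines in Theorem~\ref{thm:main} have exponentially large weights. The next result shows that any example which is stable under perturbation must have them. Write $\|W\|$ for the largest $\ell_1$-norm of the weight vector of a hidden unit.

\begin{theorem}\label{thm:weights}
Let $w\geq1$. Fix interaction weights with $\|W\|\leq w$ and arbitrary hidden biases, and draw the visible biases uniformly from any axis-parallel cube of side at least $2^{-n}$. With probability at least $1-2^{-n}$, the resulting $p\in\RBM_{n,m}$ has no ties, and some mixture of at most $13n^2mw$ product distributions orders like $p$.

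Conversely, for each large $w$ there are such weights, hidden biases and a cube, with $n,m=O(\log w)$, for which every resulting $p$ requires $\Omega(w/\log w)$ components.
\end{theorem}

Thus a typical RBM with moderate weights has the same modes, the same ascending paths and the same most likely completions as a na\"ive Bayes model of polynomial size. In Theorem~\ref{thm:most} we show that, whatever the weights, a mixture of polynomial size gets the ordering right apart from near ties and a small set of outcomes.

\bigskip

Section~\ref{sec:defs} fixes notation and recalls related notions of rank. Section~\ref{sec:geometry} relates orderings to tensor rank. Sections~\ref{sec:signed} and~\ref{sec:modes} examine what can be obtained from non-negativity and from modes. Sections~\ref{sec:ruler}--\ref{sec:steep} construct and analyze the extremal RBM, Section~\ref{sec:paths} passes to local orderings, and Section~\ref{sec:proof} completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:power} contains the upper bounds, including Theorem~\ref{thm:weights}, and treats the reverse question. Section~\ref{sec:discussion} lists what remains open.

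\section{Mixtures, products, and orderings}\label{sec:defs}

A \emph{product} is a function $f(x)=f_1(x_1)\cdots f_n(x_n)$ on $\{0,1\}^n$ with complex factors. It is \emph{non-negative} if all its factors are. The model $\Mcal_{n,k}$ consists of the probability distributions that are sums of at most $k$ non-negative products. Cutting the cube into parallel edges shows that $\Mcal_{n,2^{n-1}}$ contains all distributions.

The \emph{rank} $\rk(f)$ of a function is the least number of products with sum $f$. It satisfies $\rk(f+f')\leq\rk(f)+\rk(f')$ and $\rk(ff')\leq\rk(f)\rk(f')$. If the variables are split into three groups $a,b,c$, the matrices $(f(a,b,c))_{a,b}$, one for each value of $c$, are called \emph{parallel slices} of $f$. The slices of a product are multiples of one matrix of rank at most one. Hence
\begin{equation}\label{eq:slices}
\text{every linear combination of parallel slices of $f$ has matrix rank at most $\rk(f)$.}
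\end{equation}

\begin{definition}
Let $\phi(a)=\log(1+e^a)$. A \emph{potential with $m$ hidden units} is a function
\[
F(x)=\text{const}+B^\top x+\sum_{j=1}^m\phi(W_jx+C_j),\qquad x\in\{0,1\}^n,
\]
where $W_j$ is the $j$-th row of $W\in\R^{m\times n}$, $B\in\R^n$ and $C\in\R^m$. Its distribution is $p_F\propto\exp(F)$. The model $\RBM_{n,m}$ is the closure of the set of these distributions.
\end{definition}

Expanding $\exp(F)$ gives $\RBM_{n,m}\subseteq\Mcal_{n,2^m}$. See~\cite{Review} for a survey of the model. We write $a_+=\max\{a,0\}$ and note that $0\leq\phi(a)-a_+\leq e^{-|a|}$. The Hamming distance is denoted $d_H$.

\begin{definition}
Let $\ord(p)$ be the least $k$ such that some $q\in\Mcal_{n,k}$ orders like $p$, and define $\ord_\loc(p)$ in the same way for local orderings. For $\delta>0$, a real function $f$ \emph{$\delta$-follows} $F$ if $F(x)\geq F(y)+\delta$ implies $f(x)>f(y)$.
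\end{definition}

The numbers $\kappa$ and $\kappa_\loc$ are the maxima of $\ord$ and $\ord_\loc$ over $\RBM_{n,m}$. They are non-decreasing in $m$. They are also non-decreasing in $n$, since we can append an independent uniform bit to $p$ and condition $q$ on its value. A distribution that orders like $p_F$ will $\delta$-follow $F$ for every $\delta>0$.

For matrices, the least rank compatible with a given ordering of the entries is known in mathematical neuroscience as the \emph{underlying rank}; see~\cite[Chapter~7]{Lienkaemper}. Tensors that have low rank after an unknown monotone transformation are used as statistical models in~\cite{LeeWang}, where it is pointed out that such a transformation can change the rank drastically. The distributions used to separate RBMs from mixtures are a case in point.

\begin{example}\label{ex:easy}
The uniform distribution $p$ on $\{(x,x)\colon x\in\{0,1\}^m\}$ lies in $\RBM_{2m,m}$ and has rank $2^m$~\cite[Theorem~4.5]{MM}. But $q(x,y)\propto\sum_j\one[x_j=y_j]$ orders like $p$, so $\ord(p)\leq 2m$. For $m$ divisible by three, the distribution in~\cite[Theorem~4.2]{MM} is uniform on the strings whose $m/3$ blocks of four bits all have even parity. Counting the even blocks gives a mixture of $8m/3$ products that orders like it.
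\end{example}

\section{The geometry of orderings}\label{sec:geometry}

We first explain why a lower bound for $\ord$ has to be, up to polynomial factors, a lower bound on the rank of every tensor in a polyhedral cone. We then construct a cone for which the largest possible bound holds.

\subsection{Signed mixtures}\label{sec:signed}

Adding a constant to a function preserves its ordering. This allows us to remove negative signs at little cost.

\begin{lemma}\label{lem:signs}
Let $f$ be a real function on $\{0,1\}^n$.
\begin{enumerate}
\item If $f$ is a constant plus a real linear combination of $k$ non-negative products, then some $q\in\Mcal_{n,nk}$ orders like $f$.
\item If $\rk(f)\leq k$, then some $q\in\Mcal_{n,n(2n+1)k}$ orders like $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that $f$ is not constant, as otherwise there is nothing to show. For the first item, scale the products so that their factors take values in $[0,1]$. To each product with a negative coefficient apply the identity
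\[
-f_1\cdots f_n=-1+\sum_{i=1}^n f_1\cdots f_{i-1}(1-f_i).
\]
Then $f$ plus a constant is a sum of at most $nk$ non-negative products, and we normalize.

For the second item, consider a product $P=\prod_j(a_j+\mathrm{i}b_j)$, with real functions $a_j,b_j$ of $x_j$. For small $\eta>0$, the product $P_\tau=\prod_j(1+\tau^2+\eta(a_j+\tau b_j))$ is non-negative for all $\tau\in[0,1]$. It is a polynomial of degree $2n$ in $\tau$, with value $\eta^nP$ at $\tau=\mathrm{i}$. By Lagrange interpolation, $\operatorname{Re}P$ is a real linear combination of $2n+1$ products $P_\tau$ with $\tau\in[0,1]$. Now use the first item.
\end{proof}

\subsection{Modes and sign-rank}\label{sec:modes}

A \emph{mode} is an outcome that is strictly more likely than each of its Hamming neighbors. The models $\Mcal_{3,3}$ and $\RBM_{3,2}$ contain no distribution with four modes~\cite[Proposition~3.10]{MM},~\cite{SM}. For large $n$, however, counting modes cannot give an exponential bound. The parity function $\prod_j(-1)^{x_j}$ has rank one, so by Lemma~\ref{lem:signs} a mixture of $n(2n+1)$ products attains the maximum of $2^{n-1}$ modes. Mixtures of $O(n^2)$ products that perturb the uniform distribution in the direction of parity were first found by Chen and Moitra~\cite{ChenMoitra}.

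The positions of the modes carry more information than their number. Chattopadhyay and Mande~\cite{CM} construct, for infinitely many $l$, a nowhere vanishing function
\[
D(x,y)=c_0+\sum_j c_j\one[x^{(j)}=y^{(j)}],\qquad x,y\in\{0,1\}^l,
\]
where the superscripts denote disjoint blocks of coordinates, such that every real matrix with the signs of $D$ has rank $2^{\Omega(l^{1/4})}$. For comparison with Theorem~\ref{thm:main} we record what this gives. It is not used later.

\begin{proposition}\label{prop:modes}
For these $l$, there is an RBM with $O(l)$ visible and hidden units such that every mixture of products with the same modes has $2^{\Omega(l^{1/4})}$ components.
\end{proposition}

\begin{proof}
For integers $a$ we have $\one[a=0]=(a+1)_+-2a_++(a-1)_+$. Reading the blocks as binary numbers, we get $D=D_1-D_0$, where each $D_s$ is a constant plus a sum of $O(l)$ terms $\ell_+$ with $\ell$ affine. Write $\xi=(x,y)$, add a second string $\xi'$ of $2l$ bits and a bit $s$, and put
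\[
G(\xi,\xi',s)=sD_1(\xi)+(1-s)D_0(\xi)-Kd_H(\xi,\xi').
\]
For large $K$, each $(\xi,\xi,\one[D(\xi)>0])$ is a strict local maximum of $G$. For bits $s,a,b$ and large $K'$ we have $s\ell_+=(\ell-K'(1-s))_+$ and $-|a-b|=2(a+b-1)_+-a-b$. So $G$ is an affine function plus $O(l)$ terms $\ell_+$, and for every $\beta>0$ there is a potential within $O(l)$ of $\beta G$. For large $\beta$ it retains these maxima. If they are modes of $q\in\Mcal_{n,k}$, then $q(\xi,\xi,1)-q(\xi,\xi,0)$, as a matrix in $x$ and $y$, has the signs of $D$ and rank at most $k$.
\end{proof}

\subsection{An RBM with a ruler}\label{sec:ruler}

A function with the ordering of $F$ is essentially $g(F)$, for an increasing function $g$ over which we have no control. The matrix $g(\max\{u,v\})$ has high rank, in a stable way, when $g$ is roughly linear. It is useless when $g$ is steep, since $e^{u}+e^{v}$ has rank two. The matrix $g(d_H(x,y))$ behaves in the opposite way. We place both matrices in one RBM, together with a binary counter that shifts them along the domain of $g$. The counter serves as a ruler, much like a standard sequence in measurement theory~\cite{KLST}. In addition, summing over the counter smooths $g$ without increasing the rank.

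Fix $m\geq1$, and set
\begin{gather*}
N=2^{m+1},\qquad T=32N,\qquad H=m+1,\qquad A=2HT,\qquad I=H^2+1,\\
r=\lceil2\log_2H\rceil+8,\qquad \delta=\frac1{2N}.
\end{gather*}
A visible state is a tuple $\xi=(x,y,u,v,z)$. Here $x,y\in\{0,1\}^m$, and $u,v\in\{0,\ldots,N-1\}$ and $z\in\{0,\ldots,2^r-1\}$ are written in binary. The number of visible units is
\[
n_m=4m+\lceil2\log_2(m+1)\rceil+10 .
\]
The \emph{counter} of $\xi$ is $t=2^mz+\sum_j2^{j-1}x_j$. It determines $(x,z)$, and it takes every integer value from $0$ to $2IT$, because $2^{m+r}\geq4H^2T>2IT$. With $\Delta_j=x_j-y_j$, define
\begin{equation}\label{eq:F}
F(\xi)=2t+\frac{u+v}{2N}+\log\big(e^{64u+A\Delta_1}+e^{64v-A\Delta_1}\big)+\sum_{j=2}^m\log\cosh(A\Delta_j).
\end{equation}
Since $\log(e^a+e^b)=b+\phi(a-b)$, this is a potential with $m$ hidden units. Its weights satisfy
\begin{equation}\label{eq:norm}
\|W\|\leq128N+4A\leq(m+1)2^{m+10}.
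\end{equation}

\begin{theorem}\label{thm:rank}
Every real function $f$ that $\delta$-follows the potential~\eqref{eq:F} has $\rk(f)\geq2^m$.
\end{theorem}

The proof takes up the rest of this subsection and the next two. Fix such an $f$. Call a state \emph{diagonal} if $x=y$, and define its \emph{level} as $\lambda=t+32\max\{u,v\}$. On diagonal states, $F=2t+\frac{u+v}{2N}+\log(e^{64u}+e^{64v})$, and so
\begin{equation}\label{eq:level}
2\lambda<F(\xi)<2\lambda+1.7 .
\end{equation}
For integers $0\leq\lambda\leq2IT$, let $g(\lambda)$ be the minimum of $f$ over the diagonal states of level $\lambda$. Such states exist, for instance with $u=v=0$. Since $\delta\leq1/8$, eq.~\eqref{eq:level} shows that $g$ is strictly increasing and that
\begin{equation}\label{eq:ruler}
g(\lambda)\leq f(\xi)<g(\lambda+1)\qquad\text{for every diagonal state $\xi$ of level $\lambda<2IT$.}
\end{equation}
We divide the range of $g$ into the $2I$ intervals
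\[
J_i=\big(g(iT),\,g((i+1)T)\big),\qquad 0\leq i<2I,
\]
and let $\mu_i>0$ be the length of $J_i$. We call $g$ \emph{flat} if $\mu_{i-1}+\mu_{i+1}\leq3\mu_i$ for at least one $i\in\{1,\ldots,2I-2\}$, and \emph{steep} otherwise.

\subsection{Flat scales}\label{sec:flat}

\begin{proposition}\label{prop:flat}
If $g$ is flat, then $\rk(f)\geq2^m$.
\end{proposition}

\begin{proof}
Choose $i$ with $\mu_{i-1}+\mu_{i+1}\leq3\mu_i$. Let $\xi(t,u,v)$ be the diagonal state with the given $u,v$ and counter $t$, and put
\[
Q(u,v)=\sum_{t=(i-1)T}^{(i+1)T-1}f(\xi(t,u,v)),\qquad
h(s)=\sum_{t=(i-1)T}^{(i+1)T-1}g(t+s)\quad(0\leq s\leq T).
\]
The matrix $Q$ is a sum of parallel slices, so its rank is at most $\rk(f)$. Raising $u$ or $v$ by one raises $F$ by at least $\delta$, so $Q$ increases along rows and columns. By~\eqref{eq:ruler},
\begin{equation}\label{eq:shell}
h(32\max\{u,v\})\leq Q(u,v)\leq h(32\max\{u,v\}+1).
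\end{equation}
For $0\leq s<T$ we have $h(s+1)-h(s)=g((i+1)T+s)-g((i-1)T+s)$. This is at least $\mu_i$ and at most $\mu_{i-1}+\mu_i+\mu_{i+1}\leq4\mu_i$. By Lemma~\ref{lem:shell} below, $Q$ has rank at least $N/2=2^m$.
\end{proof}

The lemma says that the kink of $\max\{u,v\}$ along the diagonal survives monotone perturbations. Its last step is a standard estimate for perturbed diagonal matrices; compare~\cite{Alon}.

\begin{lemma}\label{lem:shell}
Let $N\geq4$ and $\mu>0$. Let $h(0),\ldots,h(32N)$ be real numbers whose consecutive differences lie in $[\mu,4\mu]$. If a matrix $(Q(u,v))_{0\leq u,v<N}$ is non-decreasing along rows and columns and satisfies~\eqref{eq:shell}, then its rank is at least $N/2$.
\end{lemma}

\begin{proof}
The matrix of mixed differences
\[
M(u,v)=Q(u,v)-Q(u-1,v)-Q(u,v-1)+Q(u-1,v-1),\qquad1\leq u,v<N,
\]
is obtained by multiplying $Q$ by difference matrices on both sides, so its rank is at most that of $Q$. On the diagonal, eq.~\eqref{eq:shell} gives
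\[
-M(u,u)\geq\big(h(32u)-h(32u-31)\big)-\big(h(32u+1)-h(32u)\big)\geq27\mu .
\]
Fix $u$. For $1\leq v<u$ write $M(u,v)=\alpha_v-\beta_v$, where
\[
\alpha_v=Q(u,v)-Q(u,v-1)\geq0,\qquad \beta_v=Q(u-1,v)-Q(u-1,v-1)\geq0 .
\]
The sums $\sum_v\alpha_v=Q(u,u-1)-Q(u,0)$ and $\sum_v\beta_v=Q(u-1,u-1)-Q(u-1,0)$ are each at most $4\mu$, by~\eqref{eq:shell}. Hence $\sum_{v<u}M(u,v)^2\leq\sum_v(\alpha_v^2+\beta_v^2)\leq32\mu^2$. The same holds with rows and columns exchanged. So the off-diagonal part $E$ of $M$ has squared Frobenius norm at most $64\mu^2(N-1)$.

Every unit vector $b$ in the kernel of $M$ satisfies $\|Eb\|_2=\|(M-E)b\|_2\geq27\mu$. Summing the squares over an orthonormal basis of the kernel gives $729\dim\ker M\leq64(N-1)$. Therefore $M$ has rank at least $0.9(N-1)\geq N/2$.
\end{proof}

\subsection{Steep scales}\label{sec:steep}

\begin{proposition}\label{prop:steep}
If $g$ is steep, then $\rk(f)\geq2^m$.
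\end{proposition}

\begin{proof}
For $0\leq i<2I$ consider the $2^m\times2^m$ slice
\[
S_i(x,y)=f(x,y,0,0,64i+32).
\]
It is defined because $128I\leq2^r$. On this slice, $0\leq t-iT-T/2<2^m$ and $|F-2t-Ad_H(x,y)|\leq m$. With $i'=i+Hd_H(x,y)$, and since $T=64\cdot2^m$, it follows that
\[
2i'T+2\leq F\leq2(i'+1)T-1 .
\]
Comparing with the diagonal states of levels $i'T$ and $(i'+1)T$ by means of~\eqref{eq:level}, we obtain
\begin{equation}\label{eq:block}
S_i(x,y)\in J_{i+Hd_H(x,y)}\qquad\text{whenever } i+Hd_H(x,y)<2I .
\end{equation}
Put $c=g(IT)$. We distinguish two cases.

Suppose first that $\mu_I\geq\mu_{I-1}$. By steepness, $\mu_i\geq\mu_{i-1}$ implies $\mu_{i+1}>2\mu_i$, so the latter holds for all $I\leq i\leq2I-2$. The numbers $G_j=g((I+j)T)-c$, $0\leq j\leq I$, therefore satisfy $G_{j+1}\geq2G_j$. Let $S=S_{I+H}-c$ and $S'=S_I-c$, entry-wise. Call a position $(x,y)$ \emph{marked} if $d_H(x,y)=m$. By~\eqref{eq:block}, the marked entries of $S_{I+H}$ lie in $J_{I+H^2}$. Its other entries, and all entries of $S_I$, lie in $J_I\cup\cdots\cup J_{I+Hm}$.

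Suppose instead that $\mu_{I-1}>\mu_I$. In the same way, $\mu_{i-1}>2\mu_i$ for all $1\leq i\leq I-1$, and the numbers $G_j=c-g((I-j)T)$ satisfy $G_{j+1}\geq2G_j$. Let $S=c-S_0$ and $S'=c-S_H$, and call $(x,y)$ marked if $x=y$. The marked entries of $S_0$ lie in $J_0$. Its other entries, and all entries of $S_H$, lie in $J_H\cup\cdots\cup J_{I-1}$. Note that $I-H=Hm+1$.

In both cases put $\gamma=G_{Hm+1}>0$. The marked entries of $S$ exceed $G_{H^2}$, which is at least $2^m\gamma$ because $H^2-(Hm+1)=m$. The other entries of $S$, and all entries of $S'$, lie in $(0,\gamma)$. So the marked entries of $S-S'$ exceed $(2^m-1)\gamma$, and the others have absolute value less than $\gamma$. Each row and each column has exactly one marked position. After a permutation of its columns, $S-S'$ is strictly diagonally dominant, and hence has rank $2^m$. The constant $c$ cancels in $S-S'$, which is thus a difference of two parallel slices of $f$. The claim follows from~\eqref{eq:slices}.
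\end{proof}

Propositions~\ref{prop:flat} and~\ref{prop:steep} together prove Theorem~\ref{thm:rank}.

\begin{remark}
The distributions that $\delta$-follow $F$ form a relatively open polyhedron in the probability simplex, defined by inequalities $q(\xi)>q(\xi')$ alone. It contains $p_F$, has the uniform distribution in its closure, and contains no tensor of rank less than $2^m$. Every RBM distribution with parameters close to those of $F$ lies in this polyhedron, and so has $\ord$ equal to $2^m$.
\end{remark}

\subsection{Descending paths}\label{sec:paths}

The proof of Theorem~\ref{thm:rank} compares states that are far apart in the cube. A local ordering determines such a comparison if the two states are joined by a path of edges along which the probability decreases. Two more hidden units are enough to provide these paths. The construction uses two registers that take turns being active, an idea familiar from hardness proofs for local search~\cite{SY}. It also uses the fact that one hidden unit can model the product of a bit and an affine function~\cite{MR}.

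\begin{proposition}\label{prop:paths}
Let $F\colon\{0,1\}^n\to[0,R]$ be a potential with $m$ hidden units, let $\delta>0$, and let $2^s-1\geq4R/\delta$. There is a $p'\in\RBM_{n+s+2,m+2}$ with the following property. If $q$ locally orders like $p'$, then the restriction of $q$ to the face where the last $s+2$ bits vanish $\delta$-follows $F$.
\end{proposition}

\begin{proof}
The new variables are $\zeta\in\{0,1\}^s$ and two bits $a,b$. Let $\gamma=\delta/4$, $\eta=\gamma/(4(n+s))$ and $L(\zeta)=\gamma\sum_i2^{i-1}\zeta_i$. Writing $|\cdot|$ for the number of ones, put
\[
F'(\xi,\zeta,a,b)=(1-a)F(\xi)+aL(\zeta)+\gamma(3a+b-2ab)+\eta(2b-1)(|\zeta|-|\xi|).
\]
This has the form $\sum_{j=1}^m(1-a)\phi(\ell_j)+\ell+a\ell'+b\ell''$ with affine functions $\ell_j,\ell,\ell',\ell''$. As $K\to\infty$,
\[
\phi(\ell_j-Ka)\to(1-a)\phi(\ell_j)\qquad\text{and}\qquad\phi(\ell'+K(2a-1))-Ka\to a\ell',
\]
and likewise for $b\ell''$. Hence $p'\propto\exp(F')$ lies in $\RBM_{n+s+2,m+2}$.

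Let $F(\xi)\geq F(\xi')+\delta$, and choose $\zeta$ with $F(\xi')\leq L(\zeta)<F(\xi')+\gamma$. We go from $(\xi,0,0,0)$ to $(\xi',0,0,0)$, one bit at a time, as follows.
\begin{enumerate}
\item With $(a,b)=(0,0)$, turn on the bits of $\zeta$. Then set $a=1$.
\item With $(a,b)=(1,0)$, turn off the bits of $\xi$. Then set $b=1$.
\item With $(a,b)=(1,1)$, turn on the bits of $\xi'$. Then set $a=0$.
\item With $(a,b)=(0,1)$, turn off the bits of $\zeta$. Then set $b=0$.
\end{enumerate}
Each change of a bit other than $a,b$ affects only the last term of $F'$, and lowers it by $\eta$. The two changes of $a$ lower $F'$ by $F(\xi)-L(\zeta)-3\gamma>0$ and by $L(\zeta)+\gamma-F(\xi')>0$. Each change of $b$ lowers the third term by $\gamma$ and changes the last one by at most $\gamma/2$. So $p'$ decreases strictly along the path, and therefore so does $q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

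The upper bounds follow from $\RBM_{n,m}\subseteq\Mcal_{n,2^m}$.

For the first item, let $F$ be the potential~\eqref{eq:F}. A mixture of $k$ products that orders like $p_F$ has rank at most $k$ and $\delta$-follows $F$. By Theorem~\ref{thm:rank}, $k\geq2^m$. The hypothesis gives $n\geq n_m$, and $\kappa$ is non-decreasing in $n$.

For the second item, note that $2t<2^{m+r+1}\leq16H^2T$, and that the other terms of~\eqref{eq:F} are non-negative with sum at most $2+2T+mA\leq4H^2T$. So Proposition~\ref{prop:paths} applies with $R=20H^2T$ and $s=2m+\lceil2\log_2H\rceil+15$. Restriction to a face does not increase the rank, and Theorem~\ref{thm:rank} gives
\[
\kappa_\loc\big(6m+2\lceil2\log_2(m+1)\rceil+27,\;m+2\big)\geq2^m .
\]
Replacing $m$ by $m-2$ yields the claim.

The last assertion follows from the second item, monotonicity in $m$, and the bounds $\kappa_\loc\leq\kappa\leq\min\{2^m,2^{n-1}\}$. \qed

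\section{Relative ordering power}\label{sec:power}

\subsection{When does a small mixture order like an RBM?}

A distribution has the same ordering as its logarithm, in which the hidden units are added instead of multiplied. By Lemma~\ref{lem:signs}, it is enough to approximate each unit separately by a short signed sum of products.

\begin{lemma}\label{lem:approx}
Let $w\geq1$, $c\in\R$, $0<\epsilon<1$ and $D=\lceil w\log_2(8w^2/\epsilon)\rceil$. There is a function $E(a)=\sum_{i=0}^Dc_ie^{i\eta a}$, with real $c_i$ and $\eta$, such that $|\phi-E|\leq\epsilon$ on $[c-w,c+w]$.
\end{lemma}

\begin{proof}
We use Bernstein's theorem~\cite[Theorem~8.2]{Trefethen}. It states that a function which is analytic and bounded by $M$ inside the ellipse with foci $\pm1$ and semi-axes $(\rho\pm\rho^{-1})/2$ is within $2M\rho^{-D}/(\rho-1)$ of a polynomial of degree $D$ on $[-1,1]$.

The function $\phi$ is analytic in the strip $|\operatorname{Im}a|<\pi/2$, where $|\phi'(a)|=|1+e^{-a}|^{-1}\leq1$. For $\rho=1+1/w$, the semi-axes are at most $2$ and $1/w$. So the theorem applies to $\zeta\mapsto\phi(c+w\zeta)-\phi(c)$ with $M=2w$. Since $\rho^w\geq2$, there is a real polynomial $P$ of degree at most $D$ with $|\phi-P|\leq4w^22^{-D/w}\leq\epsilon/2$ on the interval. Take $E(a)=P((e^{\eta a}-1)/\eta)$ for small $\eta>0$.
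\end{proof}

\begin{proposition}\label{prop:bounded}
Let $F$ be a potential with $m$ hidden units and $\|W\|\leq w$, where $w\geq1$, and let $0<\delta<1$. Then $F$ is $\delta$-followed by a mixture of at most
\[
n\big(m\lceil w\log_2(24mw^2/\delta)\rceil+1\big)
\]
product distributions.
\end{proposition}

\begin{proof}
The argument of the $j$-th unit lies in $[C_j-w,C_j+w]$. Apply Lemma~\ref{lem:approx} to each unit with $\epsilon=\delta/(3m)$, and replace $B^\top x$ by $(e^{\eta B^\top x}-1)/\eta$ for small $\eta>0$. The resulting function $f$ satisfies $|f-F|<\delta/2$, so it $\delta$-follows $F$. It is a constant plus a real linear combination of $mD+1$ exponentials of affine functions, and these are non-negative products. Now apply Lemma~\ref{lem:signs}.
\end{proof}

The dependence on $\delta$ is logarithmic. This is what makes it possible to resolve all $2^n$ outcomes.

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
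Let $\delta=16^{-n}$. For $x\neq y$, the difference $F(x)-F(y)$ is an affine function of $B$ with some coefficient equal to $\pm1$. Its absolute value is therefore less than $\delta$ with probability at most $2^{n+1}\delta$. There are fewer than $4^n/2$ pairs. So with probability at least $1-2^{-n}$ all values of $F$ are at least $\delta$ apart, and then every distribution that $\delta$-follows $F$ orders like $p_F$. If $mw\leq2^n$, Proposition~\ref{prop:bounded} gives
\[
\ord(p_F)\leq n\big(m(w(6n+5)+1)+1\big)\leq13n^2mw .
\]
If $mw>2^n$, the same bound follows from $\ord(p_F)\leq2^{n-1}$.

For the converse, take the largest $m$ with $(m+1)2^{m+10}\leq w$, so that $2^m=\Omega(w/\log w)$. Let $n=n_m$ and let $F$ be the potential~\eqref{eq:F}. By~\eqref{eq:norm}, $\|W\|\leq w$. Changing each visible bias by at most $2^{-n}$ changes each difference $F(\xi)-F(\xi')$ by at most $n2^{-n}<2^{-m-2}$. Any mixture that orders like the perturbed distribution therefore $2^{-m-2}$-follows $F$. By Theorem~\ref{thm:rank}, it has at least $2^m$ components.
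\end{proof}

\subsection{When does a small mixture order most outcomes like an RBM?}

In Section~\ref{sec:geometry} the rank was carried by thin sets, namely the states with $u$ close to $v$ and the marked positions. If a small set of outcomes may be discarded, no bound on the weights is needed. The set can be small with respect to any measure, for instance the uniform distribution, a data distribution, or $p_F$ itself.

\begin{theorem}\label{thm:most}
Let $F$ be any potential with $m$ hidden units, let $\nu$ be a probability distribution on $\{0,1\}^n$, and let $0<\epsilon,\delta<1$. There are a set $X$ with $\nu(X)\geq1-\epsilon$ and a mixture $q\in\Mcal_{n,k}$ that $\delta$-follows $F$ on $X$, where $k$ is bounded by a fixed polynomial in $n$, $m$, $1/\epsilon$ and $\log(1/\delta)$.
\end{theorem}

\begin{proof}
Let $R=\log(3m/\delta)\geq1$. Lemma~\ref{lem:approx} gives a sum $E$ of $O(R^2)$ exponentials that is within $\delta/(3m)$ of $\phi$ on $[-R,R]$. Outside this interval, $a_+$ is within $\delta/(3m)$ of $\phi(a)$. With $\ell_j=W_jx+C_j$, the function
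\[
\text{const}+B^\top x+\sum_{j=1}^m\Big(\big(\one[\ell_j\geq-R]-\one[\ell_j\geq R]\big)E(\ell_j)+\one[\ell_j\geq R]\,\ell_j\Big)
\]
is thus within $\delta/3$ of $F$. Replace each of the $2m$ indicators by the function provided by Lemma~\ref{lem:threshold} below, with error $\epsilon/(2m)$. This leaves the expression unchanged on a set $X$ of measure at least $1-\epsilon$. Affine functions have rank at most $n+1$, and $E(\ell_j)$ has rank $O(R^2)$. So the new expression is a real function of polynomial rank, and Lemma~\ref{lem:signs} applies.
\end{proof}

The following lemma is a tensor version of the fact that threshold functions have small probabilistic rank~\cite{AW}. Its proof combines two known techniques: decomposition into exact thresholds~\cite{HP}, and reduction modulo a random prime~\cite{GHR}.

\begin{lemma}\label{lem:threshold}
Let $\ell$ be affine, $\nu$ a probability distribution on $\{0,1\}^n$, and $0<\epsilon<1$. There is a real function, of rank polynomial in $n$ and $1/\epsilon$, that equals $\one[\ell\geq0]$ outside a set of $\nu$-measure at most $\epsilon$.
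\end{lemma}

\begin{proof}
Every linear threshold function has integer weights of size $2^{O(n\log(n+1))}$~\cite{Muroga}. We may therefore assume that $\ell=\sum_{i=0}^na_ix_i$, with $x_0=1$, integers $|a_i|<2^L$, and $L=O(n\log(n+1))$. Let $\ell_s=\sum_i\lfloor a_i/2^s\rfloor x_i$. Then $\ell_0=\ell$, $\ell_L\leq0$, and $0\leq\ell_s-2\ell_{s+1}\leq n+1$. Hence $\ell_{s+1}\geq0$ implies $\ell_s\geq0$, and $\ell_s\geq0>\ell_{s+1}$ implies $|\ell_s|,|\ell_{s+1}|\leq n$. Telescoping gives
\[
\one[\ell\geq0]=\one[\ell_L=0]+\sum_{s=0}^{L-1}\sum_{\alpha=0}^n\sum_{\beta=1}^n\one[\ell_s=\alpha]\,\one[\ell_{s+1}=-\beta].
\]
For a prime $P$ and a primitive $P$-th root of unity $\omega$, replace each $\one[\ell_s=c]$ by
\[
\one[\ell_s\equiv c \bmod P]=\frac1P\sum_{j=0}^{P-1}\omega^{j(\ell_s-c)},
\]
which has rank at most $P$. The result has rank $O(Ln^2P^2)$.

Its value at $x$ is unchanged unless $P$ divides a non-zero integer $\ell_s(x)-c$ with $0\leq s\leq L$ and $|c|\leq n$. These integers have absolute value at most $(2n+1)2^L$. So each $x$ excludes at most $\Lambda=(L+1)(2n+1)(L+2n+1)$ primes. By averaging, one of the first $\lceil\Lambda/\epsilon\rceil$ primes is excluded only by a set of measure at most $\epsilon$. This prime is polynomial in $n$ and $1/\epsilon$.
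\end{proof}

\subsection{When does an RBM order like a mixture of products?}

An RBM need not contain the mixture model with the same number of parameters~\cite[Theorem~4.5]{MM}. For orderings, one more hidden unit always suffices.

\begin{proposition}\label{prop:reverse}
For every $q\in\Mcal_{n,k}$, some $p\in\RBM_{n,k}$ orders like $q$.
\end{proposition}

\begin{proof}
A small perturbation preserves the strict inequalities of $q$, so we may assume that $q=\sum_{j=1}^ke^{\ell_j}$ with $\ell_j$ affine. The potential $\sum_j\phi(\ell_j+\log\epsilon)=\epsilon q+O(\epsilon^2)$ satisfies the same strict inequalities when $\epsilon>0$ is small.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have compared mixtures of products and products of mixtures by the orderings that they induce on the outcomes. RBMs reproduce the ordering of any mixture with one hidden unit per component. In the other direction, a mixture can need one component for every joint hidden state. So the exponential advantage of the distributed representation can be certified by inequalities $p(x)>p(y)$ alone, and even by those between neighbors.

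This advantage depends on the parameters in a way that the advantage in exact representation does not. The distribution proportional to $\prod_{j=1}^m(1+e^{x_j+y_j})$ is a Kronecker product of $m$ invertible $2\times2$ matrices, so it has rank $2^m$ although $\|W\|=2$. For orderings and typical biases, the number of components is at most linear in $\|W\|$, up to a polynomial factor in the size of the machine. Our upper bounds concern representation only. The mixtures they produce may be very close to the uniform distribution, and we do not claim that likelihood-based training finds them.

Several questions remain open.
\begin{itemize}
\item For which ratios $m/n$ is $\kappa(n,m)=2^m$? Theorem~\ref{thm:main} covers every fixed ratio below $1/4$ when $n$ is large. For $m\geq n$ it leaves $\log_2\kappa(n,m)$ between $n/4-O(\log n)$ and $n-1$.
\item Does $\kappa_\loc(n,m)=2^m$ hold when $n$ is large compared with $m$?
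\item Does a polynomial bound as in Theorem~\ref{thm:weights} hold for all biases? By Proposition~\ref{prop:bounded}, a counterexample must have distinct log-probabilities that are closer than $2^{-\operatorname{poly}(n,m,w)}$.
\item How many components are needed to reproduce only the set of modes of an RBM? The paths of Section~\ref{sec:paths} are not determined by the modes, so our method does not improve on Proposition~\ref{prop:modes}.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AW}
J.~Alman and R.~Williams.
Probabilistic rank and matrix rigidity.
In \emph{Proc.\ 49th ACM Symposium on Theory of Computing}, 2017.

\bibitem{Alon}
N.~Alon.
Perturbed identity matrices have high rank: proof and applications.
\emph{Combin.\ Probab.\ Comput.}, 18, 2009.

\bibitem{CM}
A.~Chattopadhyay and N.~S. Mande.
A short list of equalities induces large sign-rank.
\emph{SIAM J.\ Comput.}, 51, 2022.

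\bibitem{ChenMoitra}
S.~Chen and A.~Moitra.
Beyond the low-degree algorithm: mixtures of subcubes and their applications.
In \emph{Proc.\ 51st ACM Symposium on Theory of Computing}, 2019. arXiv:1803.06521.

\bibitem{GHR}
M.~Goldmann, J.~H{\aa}stad, and A.~Razborov.
Majority gates vs.\ general weighted threshold gates.
\emph{Comput.\ Complexity}, 2, 1992.

\bibitem{HP}
K.~A. Hansen and V.~V. Podolskii.
Exact threshold circuits.
In \emph{Proc.\ 25th IEEE Conference on Computational Complexity}, 2010.

\bibitem{KLST}
D.~H. Krantz, R.~D. Luce, P.~Suppes, and A.~Tversky.
\emph{Foundations of Measurement, Vol.~I}.
Academic Press, 1971.

\bibitem{LeeWang}
C.~Lee and M.~Wang.
Beyond the signs: nonparametric tensor completion via sign series.
arXiv:2102.00384, 2021.

\bibitem{Lienkaemper}
C.~Lienkaemper.
\emph{Combinatorial geometry of neural codes, neural data analysis, and neural networks}.
PhD thesis, 2022. arXiv:2209.07583.

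\bibitem{Review}
G.~Mont\'ufar.
Restricted Boltzmann machines: introduction and review.
arXiv:1806.07066, 2018.

\bibitem{MM}
G.~Mont\'ufar and J.~Morton.
When does a mixture of products contain a product of mixtures?
\emph{SIAM J.\ Discrete Math.}, 29, 2015. arXiv:1206.0387.

\bibitem{MR}
G.~Mont\'ufar and J.~Rauh.
Hierarchical models as marginals of hierarchical models.
\emph{Internat.\ J.\ Approx.\ Reason.}, 88, 2017.

\bibitem{Muroga}
S.~Muroga.
\emph{Threshold Logic and Its Applications}.
Wiley, 1971.

\bibitem{SY}
A.~A. Sch\"affer and M.~Yannakakis.
Simple local search problems that are hard to solve.
\emph{SIAM J.\ Comput.}, 20, 1991.

\bibitem{SM}
A.~Seigal and G.~Mont\'ufar.
Mixtures and products in two graphical models.
\emph{J.\ Algebr.\ Stat.}, 9, 2018. arXiv:1709.05276.

\bibitem{Trefethen}
L.~N. Trefethen.
\emph{Approximation Theory and Approximation Practice}.
SIAM, 2013.

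\end{thebibliography}

\end{document}
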